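# A direct proof of convergence and error estimates for space-time FEM in parabolic time-optimal control with mixed and endpoint constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Khanh and Kien on the finite element approximation of a time-optimal control problem for the heat equation. The setting is theirs: a convex $C^2$ domain in dimension two or three, a Hölder continuous initial state, a linearized Slater condition at the optimum, and quasi-uniform meshes whose size $h$ is polynomially related to the time step $\tau$. The optimization part of the proof consists of expanding a square and applying the mean value theorem. The parabolic error estimates that it needs are proved from elliptic ones. Without any second-order condition, the whole sequence of discrete global solutions converges, and the error in the optimal time is $O(|\log\tau|(\tau+h^2))$. The remaining estimates of Khanh and Kien follow at once from their second-order condition. We also show that this condition is never satisfied, and we give rates for controls and states under a measure condition that can be satisfied.

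## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded convex domain with $C^2$ boundary $\Gamma$, and write $Q_T=\Omega\times(0,T)$. Fix $a<b$, $\alpha\ge0$, $\lambda>0$ and $y_\Omega\in H_0^1(\Omega)$, and put $H(y)=\frac12\|y-y_\Omega\|^2_{L^2(\Omega)}-\frac12\lambda^2$. The problem under study is

$$
(P)\qquad T\to\min\quad\text{s.t.}\quad
\begin{cases}
\partial_ty-\Delta y=w\ \text{ in }Q_T,\quad y|_\Gamma=0,\quad y(0)=y_0,\\
H(y(T))\le0,\quad a\le w+\alpha y\le b\ \text{ in }Q_T .
\end{cases}
$$

Let $A=-\Delta+\alpha$ with domain $D=H^2(\Omega)\cap H_0^1(\Omega)$, and let $U=\{v\in L^\infty(Q_1):a\le v\le b\}$. In the variables $\zeta(s)=y(Ts)$ and $v(s)=(w+\alpha y)(Ts)$, the problem reads

$$
(P'')\qquad T\to\min\quad\text{s.t.}\quad T>0,\quad v\in U,\quad \partial_s\zeta+TA\zeta=Tv,\quad\zeta(0)=y_0,\quad H(\zeta(1))\le0 .
$$

H. Khanh and B.T. Kien [11, Theorem 3.1] established subsequential convergence of the finite element solutions of $(P'')$, together with error estimates under a second-order sufficient condition. Their proof uses a multiplier rule, $H^1$ regularity of the optimal control, and a quadratic growth theorem obtained from a second-order expansion of the Lagrangian. It also adapts three propositions of [3] and the parabolic error estimates of [6].

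The work closest to ours is that of L. Bonifacius, K. Pieper and B. Vexler [3]. On convex polytopes they proved convergence of times and controls without a second-order condition. Up to logarithms, their rate for the time is $\tau+h^2$ if the control is not discretized, and $\tau+h^{3/2}$ for cellwise constant controls under a condition on the switching set. We take from [3] the idea of restoring feasibility by lengthening the time. We also use the fact that a time-optimal control minimizes the distance to the target, which is the subject of L. Bonifacius and K. Kunisch [2].

Our aim is to prove all of [11, Theorem 3.1] directly. There are three simplifications.

1. At the optimal time the terminal constraint is quadratic in the control. Its exact expansion (2.5) replaces the multiplier rule and the growth theorem.
2. A single use of the mean value theorem, (3.13), gives both the lower bound for the discrete time and the bound for the control error. No regularity of the optimal control is needed.
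3. All state errors, including those caused by changing $T$, come from comparing two Duhamel formulas.

No result of [2, 3, 6, 11] is used. We assume only textbook facts about Sobolev spaces, the heat equation and elliptic finite elements.

Section 2 treats the continuous problem. Section 3 treats the discretization, proves the main result (Theorem 3.1), and ends with a discussion of the second-order condition.

## 2. Results for the continuous problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. The same symbol $\|\cdot\|$ denotes the operator norm, and $\|\cdot\|_\infty$ is the norm of $L^\infty(\Omega)$. Constants $c,C>0$ do not depend on the discretization or on $v\in U$, and they are uniform for $T$ in compact subsets of $(0,\infty)$.

### 2.1. State equation

**(H1)** $y_0\in H_0^1(\Omega)\cap W^{2-2/p,p}(\Omega)$, where $1+\frac N2<p<N+2$.

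By Sobolev's embedding, $y_0$ is Hölder continuous with exponent $\nu=2-\frac{N+2}p\in(0,1)$ and vanishes on $\Gamma$. The state is

$$
\zeta(T,v)(s)=e^{-sTA}y_0+T\int_0^se^{-(s-r)TA}v(r)\,dr. \tag{2.1}
$$

The spectral theorem and domination by the Gaussian kernel give

$$
\|(tA)^\theta e^{-tA}\|\le 1\quad(0\le\theta\le2),\qquad \|e^{-tA}f\|_\infty\le t^{-\frac N{2q}}\|f\|_{L^q(\Omega)}\quad(1\le q\le\infty). \tag{2.2}
$$

In particular $\zeta(T,v)(1)\in H^1_0(\Omega)$ for $v\in U$. Since $p>1+\frac N2$, Hölder's inequality yields

$$
\begin{aligned}
\|\zeta(T,v)-\zeta(T,v')\|_{L^2(Q_1)}&\le C\|v-v'\|_{L^2(Q_1)},\\
\|\zeta(T,v)-\zeta(T,v')\|_{L^\infty(Q_1)}&\le C\|v-v'\|_{L^p(Q_1)}.
\end{aligned}\tag{2.3}
$$

Put $g(T,v)=H(\zeta(T,v)(1))$. By (2.2), the first two $T$-derivatives of $e^{-rTA}$ are bounded in operator norm, uniformly in $r\in[0,1]$. Hence $\partial_Tg$ is continuous on $(0,\infty)\times L^2(Q_1)$, and $|\partial_Tg|\le C$ for $v\in U$. Since $g$ is convex and continuous in $v$, it follows that

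$$
T_n\to T>0,\quad U\ni v_n\rightharpoonup v\ \text{in }L^2(Q_1)\quad\Longrightarrow\quad v\in U,\quad g(T,v)\le\liminf g(T_n,v_n). \tag{2.4}
$$

### 2.2. Existence and structure of the optimal solution

From now on $(P'')$ is assumed to have a feasible point, and

**(H2)** $H(y_0)>0$.

As $T\to0$, we have $\zeta(T,v)(1)\to y_0$ in $L^2(\Omega)$ uniformly in $v\in U$. So the infimum $T_*$ of the feasible times is positive. By (2.4) it is attained at some $(T_*,\zeta_*,v_*)$. Define

$$
\xi=\zeta_*(1)-y_\Omega\in H_0^1(\Omega),\qquad \psi(s)=T_*e^{-(1-s)T_*A}\xi .
$$

**Lemma 2.1.** *(i) We have $\psi\ne0$ and $v_*=\frac{a+b}2-\frac{b-a}2\operatorname{sgn}\psi$ a.e. in $Q_1$. For all $v\in U$,*

$$
g(T_*,v)=\int_{Q_1}|\psi|\,|v-v_*|\,dx\,ds+\frac12\|\zeta(T_*,v)(1)-\zeta_*(1)\|^2. \tag{2.5}
$$

*In particular, the globally optimal solution is unique.*

*(ii) Let $v_n\in U$ and $\inf T_n>0$. If $\limsup T_n\le T_*$ and $\limsup g(T_n,v_n)\le0$, then $T_n\to T_*$ and $v_n\to v_*$ in $L^q(Q_1)$ for $1\le q<\infty$.*

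**Proof.** (i) We have $g(T_*,\cdot)\ge0$ on $U$, since otherwise a smaller time would be feasible. Thus $g(T_*,v_*)=0$ and $\|\xi\|=\lambda>0$. Expanding the square gives

$$
g(T_*,v)=\int_{Q_1}\psi\,(v-v_*)\,dx\,ds+\frac12\|\zeta(T_*,v)(1)-\zeta_*(1)\|^2 .
$$

Replace $v$ by $v_*+\theta(v-v_*)$ and let $\theta\downarrow0$. This shows that the integral is nonnegative for every $v\in U$. Hence $v_*=a$ where $\psi>0$ and $v_*=b$ where $\psi<0$, which proves (2.5).

For $s<1$ the function $\psi(s)$ is nonzero, because $e^{-tA}$ is injective. It is real analytic in $\Omega$, because solutions of the heat equation are analytic in $x$ [10, §2.3]. Its zero set therefore has measure zero.

(ii) By (2.4), each weak cluster point $(T,v)$ is feasible and has $T\le T_*$. By (i) it equals $(T_*,v_*)$. So $T_n\to T_*$ and $v_n\rightharpoonup v_*$, and then

$$
\|v_n-v_*\|_{L^1(Q_1)}=\int_{Q_1}(v_n-v_*)\operatorname{sgn}\psi\,dx\,ds\to0 .
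$$

The other exponents follow from $|v_n-v_*|\le b-a$. ∎

### 2.3. The Slater condition and the second-order condition

As in the proof of [11, Theorem 3.1], both conditions refer to the global solution.

**(H3)** $\partial_Tg(T_*,v_*)<0$.

The second-order condition [11, (2.45)] involves a multiplier $\mu>0$ and the adjoint state $\varphi=-\mu\psi/T_*$. It asks for $\gamma,\beta>0$ such that

$$
2T\int_{Q_1}\varphi\,(A\zeta-v)\,dx\,ds+\mu\|\zeta(1)\|^2\ge\gamma\big(\|v\|^2_{L^2(Q_1)}+T^2\big) \tag{SOC}
$$

for all directions $(T,\zeta,v)$ satisfying:

- $T\le\beta(\|v\|_{L^2(Q_1)}+|T|)$;
- $\partial_s\zeta+T_*(A\zeta-v)+T(A\zeta_*-v_*)=0$ and $\zeta(0)=0$;
- $v\ge0$ where $v_*=a$, and $v\le0$ where $v_*=b$.

For $v\in U$, the direction $(0,\zeta(T_*,v)-\zeta_*,v-v_*)$ has these properties. By (2.5), therefore, (SOC) implies

$$
\gamma\|v-v_*\|^2_{L^2(Q_1)}\le2\mu\,g(T_*,v)\qquad\forall v\in U. \tag{2.6}
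$$

## 3. Numerical approximation for $(P'')$

We use a quasi-uniform family of simplicial meshes of size $h$. As usual, each mesh covers a convex polytope $\Omega_h\subset\Omega$, its boundary nodes lie on $\Gamma$, and $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\Gamma$. The nodes are $x_i$ and the nodal basis functions are $e_i$. The space $Y_h$ is spanned by the $e_i$ of the interior nodes, extended by zero.

Let $0=t_0<\dots<t_{N_\tau}=1$, $I_j=(t_{j-1},t_j]$, $\tau_j=|I_j|$, $\tau=\max\tau_j$ and $\sigma=(\tau,h)$. Throughout, $\sigma$ is small.

**(H4)** $c\,h^{\theta_1}\le\tau\le Ch^{\theta_2}$ for some $\theta_1,\theta_2>0$.

In [11] the time steps are also quasi-uniform. We do not need this.

### 3.1. Approximation of the state equation

Let $P_h$ be the $L^2$ projection onto $Y_h$. Define $A_h$ on $Y_h$ by $(A_h\chi,\chi')=(\nabla\chi,\nabla\chi')+\alpha(\chi,\chi')$. We use the standard elliptic error estimates and inverse estimates (see [7], [13, Chapter 1]): for $f\in L^2(\Omega)$ and $\chi\in Y_h$,

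$$
\|(A^{-1}-A_h^{-1}P_h)f\|+h^{N/2}\|(A^{-1}-A_h^{-1}P_h)f\|_\infty\le Ch^2\|f\|, \tag{3.1}
$$

$$
\|A_h\chi\|\le Ch^{-2}\|\chi\|,\qquad c\|\chi\|^2\le h^N\sum_i\chi(x_i)^2\le C\|\chi\|^2. \tag{3.2}
$$

For $w\in D$, $\chi\in Y_h$ and $\rho\ge h$ we have

$$
\|w-\chi\|_\infty\le C\rho^{-N/2}\big(\|w-\chi\|+\rho^2\|Aw\|+\rho^2\|A_h\chi\|\big). \tag{3.3}
$$

For $\chi=0$ this follows from Agmon's inequality $\|w\|_\infty\le C\|w\|^{1-N/4}\|Aw\|^{N/4}$. In general, apply that case to $w-A^{-1}A_h\chi$ and use (3.1) with $f=A_h\chi$.

The discrete state $\zeta_\sigma(T,v)$ equals $\zeta_n$ on $I_n$, where

$$
\zeta_0=P_hy_0,\qquad (I+T\tau_nA_h)\zeta_n=\zeta_{n-1}+TP_h\int_{I_n}v\,ds.
$$

For $s\in I_n$ and $r\in I_j$ with $j\le n$, put $E(s,r)=\prod_{i=j}^n(I+T\tau_iA_h)^{-1}P_h$, taking $j=1$ if $r=0$. Then

$$
\zeta_\sigma(T,v)(s)=E(s,0)y_0+T\int_0^{t_n}E(s,r)v(r)\,dr. \tag{3.4}
$$

The next two lemmas concern any product $E=\prod_i(I+k_iA_h)^{-1}P_h$ with $0<k_i\le k$. Clearly $\|E\|\le1$. The first lemma is a form of the classical nonsmooth data estimate [13]. We prove it by the usual Fourier criterion for operator Lipschitz functions.

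**Lemma 3.1.** *Let $t>0$, $t'=\sum_ik_i$ and $d\ge k+h^2+|t-t'|$. Then for $f\in L^2(\Omega)$,*

$$
\|(E-e^{-tA})f\|+d^{N/4}\|(E-e^{-tA})f\|_\infty\le\frac{Cd}{\min(t,t')}\|f\| .
$$

**Proof.** Let $F(m)=e^{-1/m}$ for $m>0$, and $F(m)=0$ otherwise. Since $F'\in H^1(\mathbb R)$, its Fourier transform is integrable. Thus $F(m)=\int_{\mathbb R}\frac{e^{i\theta m}-1}{i\theta}G(\theta)\,d\theta$ with $G\in L^1(\mathbb R)$.

Bounded self-adjoint operators satisfy $\|e^{i\theta X}-e^{i\theta Y}\|\le|\theta|\|X-Y\|$, so $\|F(X)-F(Y)\|\le C\|X-Y\|$. Take $X=A^{-1}/t'$ and $Y=A_h^{-1}P_h/t'$. Then (3.1) gives

$$
\|e^{-t'A}-e^{-t'A_h}P_h\|\le Ch^2/t'.
$$

For $x>0$, the bounds $\frac{k_ix}{1+kx}\le\log(1+k_ix)\le k_ix$ give

$$
e^{-t'x}=F\Big(\frac{x^{-1}}{t'}\Big)\le\prod_i(1+k_ix)^{-1}\le F\Big(\frac{x^{-1}+k}{t'}\Big).
$$

As $F$ is Lipschitz, $\|E-e^{-t'A_h}P_h\|\le Ck/t'$. Also $\|e^{-tA}-e^{-t'A}\|\le|t-t'|/\min(t,t')$ by (2.2). This proves the $L^2$ bound.

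Finally, $\|A_hE\|\le1/t'$ because $\prod_i(1+k_ix)\ge t'x$. The $L^\infty$ bound now follows from (3.3) with $w=e^{-tA}f$, $\chi=Ef$ and $\rho=\sqrt d$. ∎

The second lemma is needed only for the assertions in $L^\infty(Q_1)$. Such bounds are known on smooth domains [12], even without the logarithm [1]. We give a short proof using the exponential weights of E.B. Davies [8].

**Lemma 3.2.** *With $\ell=|\log h|^{N/2}$, we have $\|Ef\|_\infty\le C\ell\|f\|_\infty$ for all $f\in L^\infty(\Omega)$.*

**Proof.** Since $(I+k_iA_h)^{-1}=\int_0^\infty e^{-\theta}e^{-\theta k_iA_h}d\theta$, the function $Ef$ is an average of the functions $u(t)=e^{-tA_h}P_hf$. So it suffices to bound $u(t)(x_0)$ for each $t>0$ and each interior node $x_0$.

Put $\rho=\sqrt t+Lh$ and $\omega(x)=e^{-|x-x_0|/\rho}$, where the constant $L\ge1$ is chosen below. We claim that

$$
|u(t)(x_0)|\le C\rho^{-N/2}\|f\|\qquad\text{and}\qquad|u(t)(x_0)|\le Ch^{-N/2}\|\omega f\|. \tag{3.5}
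$$

Apply the first bound to the part of $f$ in the ball $|x-x_0|\le\frac N2\rho|\log h|$. Apply the second to the rest of $f$, where $\omega\le h^{N/2}$. Together they give the lemma.

The first bound follows from (3.3) with $w=0$, since $\|A_hu(t)\|\le C\min(t^{-1},h^{-2})\|f\|$.

For the second, let $w(r)\in Y_h$ have nodal values $\omega(x_i)u(r)(x_i)$. Put $\theta_{ij}=\omega(x_i)/\omega(x_j)-1$, and define operators $M,B$ on $Y_h$ by

$$
(Me_j,e_i)=\theta_{ij}(e_j,e_i),\qquad(Be_j,e_i)=\theta_{ij}(A_he_j,e_i).
$$

Testing $u'+A_hu=0$ and $u(0)=P_hf$ with $\omega(x_i)e_i$ gives

$$
(I+M)w'+A_hw+Bw=0,\qquad((I+M)w(0),e_i)=\omega(x_i)(f,e_i). \tag{3.6}
$$

Only pairs of nodes in a common element contribute to $M$ and $B$. For these pairs $|\theta_{ij}|\le Ch/\rho$ and $|\theta_{ij}+\theta_{ji}|\le Ch^2/\rho^2$. Hence (3.2) gives, with $C$ independent of $L$,

$$
\|M\|\le\frac{Ch}\rho,\qquad\|B\|\le\frac C{h\rho},\qquad|(Bw,w)|\le\frac C{\rho^2}\|w\|^2 .
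$$

Fix $L$ so that $\|M\|\le\frac12$. Then (3.6) and (3.2) yield

$$
\|w(0)\|\le C\|\omega f\|,\qquad \|w'\|\le Ch^{-1}\big(\|A_h^{1/2}w\|+\rho^{-1}\|w\|\big).
$$

Consequently

$$
\frac12\frac d{dr}\|w\|^2+\|A_h^{1/2}w\|^2=-(Mw'+Bw,w)\le\|A_h^{1/2}w\|^2+\frac C{\rho^2}\|w\|^2 .
$$

Since $t\le\rho^2$, Gronwall's inequality gives $\|w(t)\|\le C\|\omega f\|$. As $u(t)(x_0)=w(t)(x_0)$, the second bound in (3.5) follows from (3.2). ∎

We shall also subtract stationary solutions. For $z\in D$ put $z_h=A_h^{-1}P_hAz$. Then:

$$
\begin{gathered}
\zeta-z\ \text{ is given by (2.1) with data }(y_0-z,\ v-Az),\\
\zeta_\sigma-z_h\ \text{ is given by (3.4) with data }(y_0-z_h,\ v-Az).
\end{gathered}\tag{3.7}
$$

**Proposition 3.1.** *Assume (H1). Let $v\in U$, let $T,T'$ lie in a compact subset of $(0,\infty)$, and suppose $d=\tau+h^2+|T-T'|\le\frac12$. Then $R=\zeta_\sigma(T',v)-\zeta(T,v)$ satisfies*

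$$
\|R(1)\|\le Cd|\log d|,\qquad\|R\|_{L^2(Q_1)}\le Cd^{1/2},\qquad\|R\|_{L^\infty(Q_1)}\le C\ell d^{\nu/24}.
$$

**Proof.** For $0\le r<s$ let $K(s,r)=E(s,r)-e^{-(s-r)TA}$, where $E$ is formed with $T'$. The times $t=T(s-r)$ and $t'=T'(t_n-t_{j-1})$ are at least $c(s-r)$ and differ by at most $Cd$. Lemmas 3.1 and 3.2 give

$$
\|K(s,r)\|\le C\min\Big(1,\frac d{s-r}\Big),\qquad
\|K(s,r)\|_{L^\infty\to L^\infty}\le C\min\Big(\ell,\frac{d^{1/4}}{s-r}\Big)\le\frac{C\ell d^{1/8}}{\sqrt{s-r}} .
$$

For a source $f\in L^\infty(Q_1)$, the integral terms of (3.4) and (2.1) differ by

$$
T\int_0^sKf\,dr+(T'-T)\int_0^sEf\,dr+T'\int_s^{t_n}Ef\,dr .
$$

This is at most $Cd|\log d|\,\|f\|_{L^\infty(Q_1)}$ in $L^2(\Omega)$, and at most $C\ell d^{1/8}\|f\|_{L^\infty(Q_1)}$ in $L^\infty(\Omega)$. Hence

$$
\|R(s)\|\le C\min(1,d/s)+Cd|\log d|,
$$

which gives the first two estimates.

For the third, let $0<\eta\le1$ and extend $y_0$ by zero. If $C_0$ is its Hölder constant, then $\operatorname{sgn}(y_0)\big(|y_0|-C_0(2\eta)^\nu\big)_+$ vanishes within distance $2\eta$ of $\Gamma$. Mollifying this function at scale $\eta$ gives $z\in C_c^\infty(\Omega)$ with

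$$
\|y_0-z\|_\infty\le C\eta^\nu,\qquad\|Az\|_\infty\le C\eta^{-2}.
$$

By (3.1), $\|z-z_h\|_\infty\le Cd^{1/4}\eta^{-2}$. Now use (3.7). Bound the two initial terms separately by (2.2) and Lemma 3.2, and bound the difference of the integral terms as above. This gives

$$
\|R\|_{L^\infty(Q_1)}\le C\ell\,(\eta^\nu+d^{1/8}\eta^{-2}).
$$

Choose $\eta=d^{1/24}$. ∎

### 3.2. The discrete optimal control problem

Let $U_\sigma\subset U$ consist of the controls that are constant in time on each $I_j$, and continuous and piecewise linear on $\Omega_h$. Their values on $\Omega\setminus\Omega_h$ do not affect the discrete state, and any extension respecting the bounds may be used. With $g_\sigma(T,v)=H(\zeta_\sigma(T,v)(1))$, the discrete problem of [11] is

$$
(P''_\sigma)\qquad T\to\min\quad\text{s.t.}\quad T>0,\quad v\in U_\sigma,\quad g_\sigma(T,v)\le0 .
$$

Put

$$
\varepsilon_\sigma=|\log\tau|\,(\tau+h^2).
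$$

By (H4), $\varepsilon_\sigma\le Ch^\theta$ for some $\theta>0$. The states are bounded in $L^2(\Omega)$, so Proposition 3.1 gives, locally uniformly in $T>0$,

$$
|g_\sigma(T,v)-g(T,v)|\le C\varepsilon_\sigma\qquad\forall v\in U. \tag{3.8}
$$

Short times are not feasible. Indeed, (3.7) and (3.1) give, for all $T>0$, $v\in U$ and $z\in D$,

$$
\|\zeta_\sigma(T,v)(1)-y_0\|\le2\|y_0-z\|+C(h^2+T)(1+\|Az\|),
$$

with $C$ independent of $T$. Fixing $z$ close to $y_0$ and using (H2), we find $T_0>0$ such that, for small $h$,

$$
v\in U,\quad g_\sigma(T,v)\le0\quad\Longrightarrow\quad T\ge T_0. \tag{3.9}
$$

To build a competitor we use Carstensen's averaging operator [4]. On $\Omega_h\times\Omega_h$ let

$$
k_h(x,y)=\sum_i\frac{e_i(x)e_i(y)}{\int_{\Omega_h}e_i},
$$

where the sum is over all nodes. This kernel is symmetric, has integral one in $y$, and satisfies $0\le k_h\le Ch^{-N}\mathbf 1_{|x-y|\le2h}$.

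Set $\Pi_hf=\int_{\Omega_h}k_h(\cdot,y)f(y)\,dy$ on $\Omega_h$, and $\Pi_hf=f$ elsewhere. Let $\tilde v_h(s)=\Pi_hv_*(s)$. Then $\tilde v_h\in U$, and its averages over the $I_j$ define an element of $U_\sigma$ with the same discrete state. Thus a time $T$ is feasible for $(P''_\sigma)$ whenever $g_\sigma(T,\tilde v_h)\le0$.

**Lemma 3.3.** $g(T_*,\tilde v_h)\le Ch^2$.

**Proof.** We estimate the two terms of (2.5). For $w\in H_0^1(\Omega)$, extended by zero, Jensen's inequality gives

$$
\|\Pi_hw-w\|^2\le Ch^{-N}\int_{|z|\le2h}\|w(\cdot+z)-w\|^2_{L^2(\mathbb R^N)}\,dz\le Ch^2\|\nabla w\|^2 .
$$

Since $\Pi_h$ is self-adjoint, $\|e^{-tA}(\Pi_h-I)\|=\|(\Pi_h-I)e^{-tA}\|\le Cht^{-1/2}$. By (2.1), the last term of (2.5) is therefore $O(h^2)$.

For the first term we use a finite difference form of Kato's inequality. Fix $s<1$ and extend $\psi(s)$ to a compactly supported $\phi\in H^2(\mathbb R^N)$ with $\|D^2\phi\|_{L^1}\le C\|A\psi(s)\|$. By Lemma 2.1,

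$$
\int_\Omega|\psi||\tilde v_h-v_*|\,dx=\frac{b-a}2\iint k_h(x,y)\big(|\phi(x)|-\phi(x)\operatorname{sgn}\phi(y)\big)\,dx\,dy .
$$

The expression in parentheses is nonnegative, so we may replace $k_h$ by its upper bound and integrate over $\mathbb R^N\times\mathbb R^N$. Write $x=y+z$, use $\int|\phi(y+z)|\,dy=\int\phi\operatorname{sgn}\phi\,dy$, and average over $\pm z$. We obtain the bound

$$
Ch^{-N}\int_{|z|\le2h}\int_{\mathbb R^N}\big(2\phi(y)-\phi(y+z)-\phi(y-z)\big)\operatorname{sgn}\phi(y)\,dy\,dz\le Ch^2\|D^2\phi\|_{L^1}.
$$

Finally, $\|A\psi(s)\|\le C(1-s)^{-1/2}\|A^{1/2}\xi\|$ is integrable in $s$. ∎

### 3.3. Convergence analysis and error estimates

**Theorem 3.1.** *Assume (H1)–(H4) and that $(P'')$ has a feasible point. Let $(T_*,\zeta_*,v_*)$ be its unique globally optimal solution. Let $(\bar T_\sigma,\bar\zeta_\sigma,\bar v_\sigma)$, $\sigma\to0$, be globally optimal solutions of $(P''_\sigma)$.*

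*(i) Along the whole sequence, $\bar T_\sigma\to T_*$, $\bar\zeta_\sigma\to\zeta_*$ in $L^\infty(Q_1)$, and $\bar v_\sigma\to v_*$ in $L^q(Q_1)$ for $1\le q<\infty$. For small $\sigma$,*

$$
|\bar T_\sigma-T_*|+\int_{Q_1}|\psi|\,|\bar v_\sigma-v_*|\,dx\,ds\le C\varepsilon_\sigma. \tag{3.10}
$$

*(ii) If (SOC) holds as well, then there is $\delta_0>0$ such that, for small $\sigma$ and all $q\ge2$,*

$$
\begin{gathered}
\|\bar v_\sigma-v_*\|_{L^q(Q_1)}\le C\varepsilon_\sigma^{1/q},\qquad
\|\bar\zeta_\sigma-\zeta_*\|_{L^2(Q_1)}\le C\varepsilon_\sigma^{1/2},\\
\|\bar\zeta_\sigma-\zeta_*\|_{L^\infty(Q_1)}\le C\big(h^{\delta_0}+\varepsilon_\sigma^{1/p}\big).
\end{gathered}\tag{3.11}
$$

This contains every assertion of [11, Theorem 3.1]. The estimates there have the larger quantities $\tau+h+\varepsilon_\sigma$ and $|\log h|^3h^{\delta_0}$ in place of $\varepsilon_\sigma$ and $h^{\delta_0}$. Moreover, (SOC) is assumed there for the convergence of the whole sequence, the strong convergence of the controls and the rate for the times.

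**Proof.** By (H3) and continuity, $c\le-\partial_Tg\le C$ on a ball around $(T_*,v_*)$ in $\mathbb R\times L^2(Q_1)$.

*Step 1: upper bound for the time.* Lemmas 3.3 and 2.1(ii) show that $\tilde v_h\to v_*$ in $L^2(Q_1)$. For small $t\ge0$ and small $\sigma$, (3.8) therefore gives

$$
g_\sigma(T_*+t,\tilde v_h)\le g(T_*,\tilde v_h)-ct+C\varepsilon_\sigma\le C'\varepsilon_\sigma-ct .
$$

Taking $t=C'\varepsilon_\sigma/c$, we get

$$
\bar T_\sigma\le T_*+C\varepsilon_\sigma. \tag{3.12}
$$

*Step 2: lower bound and controls.* By (3.9), $\bar T_\sigma\ge T_0$. So (3.8) applies and gives $g(\bar T_\sigma,\bar v_\sigma)\le C\varepsilon_\sigma$. Lemma 2.1(ii) yields the convergence of $\bar T_\sigma$ and $\bar v_\sigma$. For small $\sigma$, the mean value theorem then provides $m_\sigma\in[c,C]$ with

$$
0\le g(T_*,\bar v_\sigma)=g(\bar T_\sigma,\bar v_\sigma)+m_\sigma(\bar T_\sigma-T_*)\le C\varepsilon_\sigma, \tag{3.13}
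$$

where the last inequality uses (3.12). The left inequality gives $T_*-\bar T_\sigma\le C\varepsilon_\sigma$. The right one, together with (2.5), bounds the integral in (3.10).

*Step 3: states.* Insert $\zeta(T_*,\bar v_\sigma)$ between $\bar\zeta_\sigma$ and $\zeta_*$. Proposition 3.1 applies with $d\le C\varepsilon_\sigma$, and (H4) gives $\ell\varepsilon_\sigma^{\nu/24}\le Ch^{\delta_0}$ for some $\delta_0>0$. With (2.3) we obtain

$$
\begin{aligned}
\|\bar\zeta_\sigma-\zeta_*\|_{L^2(Q_1)}&\le C\big(\varepsilon_\sigma^{1/2}+\|\bar v_\sigma-v_*\|_{L^2(Q_1)}\big),\\
\|\bar\zeta_\sigma-\zeta_*\|_{L^\infty(Q_1)}&\le C\big(h^{\delta_0}+\|\bar v_\sigma-v_*\|_{L^p(Q_1)}\big).
\end{aligned}\tag{3.14}
$$

This completes the proof of (i).

*Step 4: part (ii).* By (2.6) and (3.13),

$$
\|\bar v_\sigma-v_*\|^q_{L^q(Q_1)}\le(b-a)^{q-2}\|\bar v_\sigma-v_*\|^2_{L^2(Q_1)}\le C(b-a)^{q-2}\varepsilon_\sigma .
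$$

Together with (3.14), this gives (3.11). ∎

### 3.4. On the second-order condition

This subsection is not used in the proof of Theorem 3.1, but it affects how part (ii) should be read.

**Remark 3.1.** Condition (SOC) is never satisfied. To see this, let $v=a+b-v_*$ for $s<\eta$, and $v=v_*$ otherwise. Then

$$
\|v-v_*\|^2_{L^2(Q_1)}=(b-a)^2|\Omega|\,\eta,\qquad\|\zeta(T_*,v)(1)-\zeta_*(1)\|^2\le T_*^2(b-a)^2|\Omega|\,\eta^2 .
$$

Testing (SOC) as in Section 2.3 gives $\gamma\le\mu T_*^2\eta$ for all $\eta\in(0,1)$, which is impossible. This is an instance of the known failure of $L^2$ coercivity in bang-bang problems; see [5].

Thus part (ii), here and in [11], has an empty hypothesis. Part (i) and (3.14) do not depend on it. They give rates under the measure condition used in [3, 9].

**Corollary 3.1.** *In the setting of Theorem 3.1(i), suppose that for some $\kappa>0$,*

$$
\big|\{(x,s)\in Q_1:|\psi(x,s)|\le\eta\}\big|\le C\eta^\kappa\qquad\forall\eta>0. \tag{3.15}
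$$

*Then (3.11) holds with $\varepsilon_\sigma$ replaced by $\varepsilon_\sigma^{\kappa/(1+\kappa)}$.*

**Proof.** Split $Q_1$ according to whether $|\psi|\le\eta$. By (3.10) and (3.15),

$$
\|\bar v_\sigma-v_*\|_{L^1(Q_1)}\le C(\eta^\kappa+\varepsilon_\sigma/\eta).
$$

Take $\eta=\varepsilon_\sigma^{1/(1+\kappa)}$, then use $|\bar v_\sigma-v_*|\le b-a$ and (3.14). ∎

If $\kappa=1$ and $\tau$ is comparable to $h^2$, then $\varepsilon_\sigma^{1/2}$ is comparable to $h|\log h|^{1/2}$. In this case the corollary recovers the rates stated in [11] up to a logarithmic factor.

**Example 3.1.** The hypotheses of the corollary can be met. Let $a=0$ and $y_\Omega=0$. Let $y_0>0$ be a first eigenfunction, $Ay_0=\Lambda y_0$, with $\|y_0\|>\lambda$. Then (H1) and (H2) hold.

By positivity of the semigroup, $\zeta(T,v)(1)\ge e^{-\Lambda T}y_0$ for $v\in U$. Hence $v_*=0$ and $T_*=\Lambda^{-1}\log(\|y_0\|/\lambda)$. It follows that $\partial_Tg(T_*,v_*)=-\Lambda\lambda^2$, so (H3) holds. Finally, Hopf's lemma gives $\psi(x,s)\ge c\operatorname{dist}(x,\Gamma)$, so (3.15) holds with $\kappa=1$.
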